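# Two Functions Suffice for the Density Hierarchy of Inaccurate Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain showed that, in the identification of computable functions in the limit, every increase in the permitted density of noisy or missing data strictly reduces what can be learned. The same holds for imperfect data up to density 1/2. His proof encodes a non-identifiable class of functions into blocks of exponentially growing length.

The present paper proves this hierarchy theorem with a class of two periodic functions. The positive half is a counting argument. For the negative half, one input serves for both functions. The proof uses no earlier result on inductive inference, and it extends the separation to the criterion $\mathbf{Bc}^*$. Short proofs of Jain's other hierarchy theorems, and of his inclusions between learning from incomplete data and learning from noisy data, are also given.

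## 1 Introduction

Suppose that a machine is shown the graph of an unknown function, one pair at a time, and proposes a program after each pair. In the model of Gold [3], the machine learns the function if its proposals settle on a correct program. The data may be faulty: false pairs may be inserted (noisy data), true pairs may be withheld (incomplete data), or both may happen (imperfect data).

Finitely many faults were studied in [2, 8]. Jain [5] allowed infinitely many and bounded their density. Related models have since been considered for language generation [7]. The main theorem of [5] says that the resulting criteria form a strict hierarchy in the density. It appears there as Theorem 13 for noise and as Theorem 17 for all three kinds of data.

The only earlier proof known to us is that of [5]. It begins with the theorem of Case and Smith [1] that a certain union of self-describing functions and functions of finite support cannot be identified. Each function in this union is spread over infinitely many blocks, along with a flag telling which part of the union it came from. One then needs a decoding procedure for the smaller density and a reduction to the Case–Smith theorem for the larger one.

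We show that all of this can be dropped. Take two functions which differ on a periodic set whose density lies strictly between the two bounds. Faults of the smaller density cannot conceal the difference, and faults of the larger density can.

The ingredients are familiar. Presenting one input that fits two targets is a standard argument for finitely many faults; see [8] and, for a recent instance, [6]. The closest precedent is Jain's own remark, after Corollary 19 of [5], which applies this argument to imperfect data at the endpoint density 1/2. The positive half follows the principle, going back to Hamming [4], that the distance between two code words determines how many faults can be tolerated. Our contribution is the observation that these ideas, applied at an adjustable distance, give the entire hierarchy.

Sections 2 and 3 contain the definitions. Section 4 proves the main theorem and the other hierarchy results. Section 5, which is independent of Section 4, compares incomplete data with noisy data.

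## 2 Preliminaries

### 2.1 Notation

We write $\mathbb N=\{0,1,2,\dots\}$, and all intervals are intervals of $\mathbb N$. The symbols $\mathrm{card}$ and $\Delta$ stand for cardinality and symmetric difference, and $\langle\cdot,\cdot\rangle$ is a recursive bijection from $\mathbb N^2$ to $\mathbb N$. For a total function $f$, let $\mathrm{graph}(f)=\{(x,f(x))\mid x\in\mathbb N\}$.

Program $e$ of a fixed acceptable programming system computes the partial function $\varphi_e$. For $a\in\mathbb N$, we write $\varphi_e=^a f$ if $\varphi_e$ is undefined or differs from $f$ on at most $a$ arguments. We write $\varphi_e=^* f$ if this happens on finitely many arguments.

### 2.2 Information Sequences and Learning Machines

An *information sequence* is a finite or infinite sequence of pairs of natural numbers. Its *content* is the set of pairs occurring in it. We use $G$ for infinite sequences, $G[m]$ for the first $m$ terms of $G$, and $|\sigma|$ for the length of a finite sequence $\sigma$. A *machine* is a computable map from finite information sequences to programs.

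**Definition 1** [1, 3] Let $a\in\mathbb N\cup\{*\}$.

(a) $\mathbf M$ *$\mathbf{Ex}^a$-identifies $f$ on $G$* if there is an $e$ with $\varphi_e=^a f$ such that $\mathbf M(G[m])=e$ for all large $m$.

(b) $\mathbf M$ *$\mathbf{Bc}^a$-identifies $f$ on $G$* if $\varphi_{\mathbf M(G[m])}=^a f$ for all large $m$.

We abbreviate $\mathbf{Ex}^0$ to $\mathbf{Ex}$. Success under any of these criteria implies success under $\mathbf{Bc}^*$.

## 3 Inaccurate Data

For $E\subseteq\mathbb N$ and a finite nonempty set $T$, put $\mathbf{den}(E;T)=\mathrm{card}(E\cap T)/\mathrm{card}(T)$. The *upper density* and *upper uniform density* of $E$ are

$$\overline{\mathbf{den}}(E)=\limsup_{n\to\infty}\mathbf{den}(E;[0,n]),\qquad
\overline{\mathbf{uden}}(E)=\lim_{n\to\infty}\ \sup_{y-x\ge n}\mathbf{den}(E;[x,y]).$$

The set of arguments at which $G$ misreports $f$ is

$$\mathrm{Err}(G,f)=\{x\mid(\exists y)[(x,y)\in\mathrm{content}(G)\,\Delta\,\mathrm{graph}(f)]\}.$$

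**Definition 2** [5] Let $0\le d\le1$.

(a) $G$ is *$d$-Dimperfect* for $f$ if $\overline{\mathbf{den}}(\mathrm{Err}(G,f))\le d$.

(b) $G$ is *$d$-Dincomplete* for $f$ if (a) holds and $\mathrm{content}(G)\subseteq\mathrm{graph}(f)$.

(c) $G$ is *$d$-Dnoisy* for $f$ if (a) holds, $\mathrm{graph}(f)\subseteq\mathrm{content}(G)$, and $G$ pairs each argument with only finitely many values.

Replacing $\overline{\mathbf{den}}$ by $\overline{\mathbf{uden}}$ defines *$d$-UDimperfect*, *$d$-UDincomplete* and *$d$-UDnoisy* sequences.

In [5] the density condition is written in the equivalent form that the complement of $\mathrm{Err}(G,f)$ has lower (uniform) density at least $1-d$.

**Definition 3** [5] Let $\mathbf J$ be one of the criteria $\mathbf{Ex}^a$, $\mathbf{Bc}^a$. A class $\mathcal C$ belongs to $\mathbf{DN}^d\mathbf J$ if some machine $\mathbf J$-identifies every $f\in\mathcal C$ on every $d$-Dnoisy sequence for $f$.

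Incomplete and imperfect sequences give $\mathbf{DIn}^d\mathbf J$ and $\mathbf{DIm}^d\mathbf J$ in the same way. The uniform versions give $\mathbf{UDN}^d\mathbf J$, $\mathbf{UDIn}^d\mathbf J$ and $\mathbf{UDIm}^d\mathbf J$. Sequences for which $\mathrm{content}(G)\,\Delta\,\mathrm{graph}(f)$ is finite give $\mathbf{Im}^*\mathbf J$.

Since $\overline{\mathbf{den}}\le\overline{\mathbf{uden}}$, we have $\mathbf{DN}^d\mathbf J\subseteq\mathbf{UDN}^d\mathbf J$, and likewise for the other two kinds of data.

## 4 Hierarchy Results

The main theorem gives a class that can be learned exactly at the smaller density. At the larger density it cannot be learned even under the weakest criterion and with uniformly spread faults.

**Theorem 4** *Let $0\le d_1<d_2\le1$. Some class of two recursive functions belongs to*

$$[\mathbf{DN}^{d_1}\mathbf{Ex}\cap\mathbf{DIn}^{d_1}\mathbf{Ex}\cap\mathbf{DIm}^{d_1/2}\mathbf{Ex}]
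-[\mathbf{UDN}^{d_2}\mathbf{Bc}^*\cup\mathbf{UDIn}^{d_2}\mathbf{Bc}^*\cup\mathbf{UDIm}^{d_2/2}\mathbf{Bc}^*].$$

Failure under $\mathbf{Bc}^*$ implies failure under $\mathbf{Ex}^*$ and under every $\mathbf{Bc}^l$. Thus Theorem 4 contains Theorems 13 and 17 of [5].

**Corollary 5** *Let $\mathbf J$ be any criterion of Definition 1. The collections $\mathbf{DN}^d\mathbf J$ and $\mathbf{DIn}^d\mathbf J$ decrease strictly for $0\le d\le1$, and $\mathbf{DIm}^d\mathbf J$ decreases strictly for $0\le d\le1/2$. The same holds for the uniform versions.*

PROOF OF THEOREM 4. Choose positive integers $p,q$ such that $r=2p/q$ satisfies $d_1<r<d_2$. Let

$$A=\{x\mid (x\bmod q)<2p\},\qquad
f_i(x)=\begin{cases}i,&\text{if }x\in A;\\0,&\text{otherwise}\end{cases}\qquad(i=0,1),$$

and let $\mathcal C=\{f_0,f_1\}$.

**Claim 6** $\mathcal C\in\mathbf{DN}^{d_1}\mathbf{Ex}\cap\mathbf{DIn}^{d_1}\mathbf{Ex}\cap\mathbf{DIm}^{d_1/2}\mathbf{Ex}$.

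PROOF. Let $T_n=A\cap[0,n]$. For a finite or infinite sequence $\sigma$, let $v_j(\sigma,n)$ be the fraction of $x\in T_n$ such that $(x,j)$ occurs in $\sigma$. The machine uses a rational threshold $t$, chosen below. On input $\sigma$ it computes the two scores

$$s_j(\sigma)=\mathrm{card}(\{n\le|\sigma|\mid v_j(\sigma,n)>t\})\qquad(j=0,1).$$

It outputs a fixed program for the $f_j$ with the higher score, taking $f_0$ in a tie.

Let $G$ be a permitted input for $f_i$, and put $\varepsilon_n=\mathbf{den}(\mathrm{Err}(G,f_i);T_n)$. At an argument in $A-\mathrm{Err}(G,f_i)$, the sequence shows the value $i$ and no other. Hence

$$v_{1-i}(G,n)\le\varepsilon_n\qquad\text{and}\qquad v_i(G,n)\ge1-\varepsilon_n.$$

Put $\delta=d_1/r<1$. Since $\mathrm{card}(T_n)/(n+1)\to r$, we have $\limsup\varepsilon_n\le\delta$ for noisy or incomplete data, and $\limsup\varepsilon_n\le\delta/2$ for imperfect data. Moreover, noisy data omit no true pair, and incomplete data contain no false pair. This gives the following bounds and choices of $t$.

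| Data | $\limsup_n v_{1-i}(G,n)$ | $\liminf_n v_i(G,n)$ | Threshold |
|---|---|---|---|
| noisy | $\le\delta$ | $=1$ | $\delta<t<1$ |
| incomplete | $=0$ | $\ge1-\delta$ | $0<t<1-\delta$ |
| imperfect | $\le\delta/2$ | $\ge1-\delta/2$ | $t=1/2$ |

In each case $t$ is independent of $G$ and $i$, and

$$v_{1-i}(G,n)<t<v_i(G,n)\quad\text{for all but finitely many }n.$$

For fixed $n$, the number $v_j(G[m],n)$ never exceeds $v_j(G,n)$, and it equals $v_j(G,n)$ for all large $m$ because $T_n$ is finite. Therefore $s_{1-i}(G[m])$ stays bounded, while $s_i(G[m])\to\infty$. The machine converges to its program for $f_i$. $\square$

**Claim 7** $\mathcal C\notin\mathbf{UDN}^{d_2}\mathbf{Bc}^*\cup\mathbf{UDIn}^{d_2}\mathbf{Bc}^*\cup\mathbf{UDIm}^{d_2/2}\mathbf{Bc}^*$.

PROOF. Let $B=\{x\mid(x\bmod q)<p\}$. By periodicity, $\overline{\mathbf{uden}}(A)=r<d_2$ and $\overline{\mathbf{uden}}(B)=\overline{\mathbf{uden}}(A-B)=r/2<d_2/2$.

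- A listing of $\mathrm{graph}(f_0)\cup\mathrm{graph}(f_1)$ has error set $A$ for each function. It is $d_2$-UDnoisy for both.
- A listing of $\mathrm{graph}(f_0)\cap\mathrm{graph}(f_1)$, which is infinite as $r<1$, has error set $A$ for each function. It is $d_2$-UDincomplete for both.
- A listing of the graph of the characteristic function of $B$ has error set $B$ for $f_0$ and $A-B$ for $f_1$. It is $(d_2/2)$-UDimperfect for both.

On the relevant sequence, a successful machine would eventually output a program $e$ with both $\varphi_e=^*f_0$ and $\varphi_e=^*f_1$. This is impossible, because $f_0$ and $f_1$ differ on the infinite set $A$. $\square$ ∎

The extension to $\mathbf{Bc}^*$ is out of reach of the reduction in [5]. That reduction ends at a problem with accurate data, and from accurate data the class of all recursive functions is $\mathbf{Bc}^*$-identifiable (Harrington; see [1]).

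The other hierarchy theorems of [5] need only different choices of $A$ and $T_n$. The next result shows the benefit of uniformly spread faults, and contains Theorems 20 and 21 of [5].

**Theorem 8** *Let $0\le d<1$. Some class of two recursive functions belongs to*

$$[\mathbf{UDN}^{d}\mathbf{Ex}\cap\mathbf{UDIn}^{d}\mathbf{Ex}\cap\mathbf{UDIm}^{d/2}\mathbf{Ex}]-[\mathbf{DN}^0\mathbf{Bc}^*\cup\mathbf{DIn}^0\mathbf{Bc}^*].$$

PROOF. Take $T_n=[2^n,2^n+n]$ and $A=\bigcup_nT_n$, and define $f_0,f_1$ from $A$ as before. The $T_n$ are intervals whose lengths tend to infinity, so $\limsup_n\mathbf{den}(E;T_n)\le\overline{\mathbf{uden}}(E)$ for every $E$. Thus the bounds on $\varepsilon_n$ in Claim 6 hold with $\delta=d$, and the rest of that proof is unchanged.

The set $A$ is infinite and has at most $(1+\log_2x)^2$ members up to $x\ge1$, so $\overline{\mathbf{den}}(A)=0$. The first two sequences of Claim 7 are therefore $0$-Dnoisy and $0$-Dincomplete, respectively, for both functions. This rules out $\mathbf{Bc}^*$-identification as before. ∎

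The last result of this section separates finitely many faults from faults of uniform density zero. It contains Theorems 24 and 27 of [5].

**Theorem 9** *Some class of two recursive functions belongs to* $\mathbf{Im}^*\mathbf{Ex}-[\mathbf{UDN}^0\mathbf{Bc}^*\cup\mathbf{UDIn}^0\mathbf{Bc}^*]$.

PROOF. Take $T_n=\{2^k\mid k\le n\}$ and $A=\bigcup_nT_n$, and define $f_0,f_1$ as before. A finite error set gives $\varepsilon_n\to0$, so the machine of Claim 6 succeeds with $t=1/2$.

An interval with $L$ elements contains at most $2+\log_2L$ powers of two, so $\overline{\mathbf{uden}}(A)=0$. The first two sequences of Claim 7 again give the negative half. ∎

## 5 Comparison Between Incomplete and Noisy Data

Theorems 35 and 36 of [5] say that a learner for incomplete data can be turned into a learner for noisy data of any smaller density. The use of compactness below is Jain's idea. We arrange it as a single search over pairs of numbers. This covers both theorems at once, and it removes the need to normalize the input or to recover its noise-free initial segments.

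**Theorem 10** *Let $0\le d_1<d_2\le1$ and $a\in\mathbb N\cup\{*\}$. Then $\mathbf{DIn}^{d_2}\mathbf{Ex}^a\subseteq\mathbf{DN}^{d_1}\mathbf{Ex}^a$ and $\mathbf{UDIn}^{d_2}\mathbf{Ex}^a\subseteq\mathbf{UDN}^{d_1}\mathbf{Ex}^a$.*

PROOF. For the first inclusion let $I$ range over the intervals $[0,n]$, and for the second over all finite intervals. Suppose $\mathbf M$ witnesses that $\mathcal C$ belongs to the left side. Fix a rational $t$ with $1-d_2<t<1-d_1$.

Let $G$ be a permitted noisy sequence for $f\in\mathcal C$. Every true pair occurs in $G$, so $E=\mathrm{Err}(G,f)$ is the set of arguments that receive at least two values. Let $E_s$ be the set of those that do so within $G[s]$. Let $g(x)$ be the first value that $G$ gives to $x$. Then $g$ is total, is computable from $G$, and agrees with $f$ outside $E$.

For $X\subseteq\mathbb N$, let $\sigma_{X,n}$ list the pairs $(x,g(x))$ with $x\in X$ and $x<n$, in increasing order of $x$. Say that $X$ *supports* $\langle k,e\rangle$ if

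(A) $X\cap E=\emptyset$;

(B) $\mathrm{card}(X\cap I)\ge t\cdot\mathrm{card}(I)-k$ for every $I$;

(C) $\mathbf M(\sigma_{X,n})=e$ for every $n\ge k$.

**Claim 11** *Some pair is supported, and every supported pair $\langle k,e\rangle$ satisfies $\varphi_e=^af$.*

PROOF. If (A) and (B) hold, then $X$ is infinite and its complement has upper (uniform) density at most $1-t<d_2$. So $\bigcup_n\sigma_{X,n}$ is a permitted incomplete sequence for $f$, and $\mathbf M$ converges on it to some $e'$ with $\varphi_{e'}=^af$. If (C) also holds, then $e=e'$.

For existence, take $X=\mathbb N-E$. Since $t<1-d_1$, this set has density greater than $t$ in every sufficiently long $I$. Hence it satisfies (A) and (B) for all large $k$. By the preceding paragraph, it also satisfies (C) with $e=e'$ for all large $k$. $\square$

**Claim 12** *The unsupported pairs can be enumerated effectively from $G$.*

PROOF. Call $X\subseteq[0,s)$ an *$s$-survivor* for $\langle k,e\rangle$ if $X\cap E_s=\emptyset$, (B) holds for all $I\subseteq[0,s)$, and (C) holds for $k\le n\le s$. Whether an $s$-survivor exists can be decided from $G$.

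Regard $s$-survivors as binary strings of length $s$. They form a tree whose infinite branches are exactly the sets supporting $\langle k,e\rangle$. By König's lemma, every infinite binary tree has an infinite branch. So the pair is unsupported exactly when there is no $s$-survivor for some $s$, and such an $s$ can be searched for. $\square$

On input $G[m]$, the new machine runs this enumeration for $m$ steps, stopping early if it needs data beyond $G[m]$. It outputs $e$, where $\langle k,e\rangle$ is the least pair not yet enumerated. Its outputs converge to the second component of the least supported pair, which is correct by Claim 11. ∎

## 6 Conclusions

Each hierarchy theorem in Section 4 of [5] is witnessed by two recursive $\{0,1\}$-valued functions, and each separation extends to $\mathbf{Bc}^*$. Our negative arguments rest on a lack of information, whereas those of [5] rest on the limits of computation. They therefore apply to noncomputable learners as well.

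We have not treated the separations between different kinds of faults (Theorems 29, 32 and 33 of [5]), nor the question raised there of whether Theorem 10 holds with $d_1=d_2$.
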